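\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Learning sparse quantum states by postselecting a few qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-qubit state is $s$-sparse if, in some product basis, at most $s$ entries of its density matrix are nonzero. Lee, Jiang and Sharma proved that, for constant $s$, such a state can be learned in polynomial time from single-qubit measurements, even when the basis is unknown. We give a short proof. Postselecting at most $\log_2s$ qubits brings every other qubit close to one of its hidden basis vectors, and single-qubit tomography then reveals the basis. This observation replaces their Fourier and tensor analysis. It also lowers the exponent of $n/\eps$ in the cost from $O(s)$ to $O(\log^2s)$, so polynomially sparse states can be learned in quasipolynomial time in any unknown product basis. In addition, we shorten the analysis of their polynomial-sample algorithm. All of their learning bounds are thereby proved from linear algebra and Hoeffding's inequality.
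\end{abstract}

\section{Introduction}

Tomography of a general $n$-qubit state needs exponentially many copies~\cite{Haah}, so efficient reconstruction depends on structure in the state. Sparsity is one of the simplest kinds of structure. A \emph{product basis} $B=(B_1,\dots,B_n)$ assigns an orthonormal basis to each qubit. An operator is \emph{$s$-sparse} if its matrix in some product basis has at most $s$ nonzero entries.

Standard methods do not learn these states with single-qubit measurements. Outputs of shallow circuits can be reconstructed from local marginals~\cite{Huang}, but no proper marginal of the $4$-sparse state $(\ket{0^n}+e^{i\theta}\ket{1^n})/\sqrt2$ depends on $\theta$. The sequential method for matrix product states~\cite{Cramer} does recover $\theta$, as does Sen's nearly optimal algorithm for states sparse in a known basis~\cite{Sen}, but both use entangling gates.

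Lee, Jiang and Sharma~\cite{LJS} removed the need for entangling gates and for knowledge of the basis. Their polynomial-time theorem for constant $s$ is proved through ten lemmas. These find large low-degree Fourier coefficients of a sparse distribution, bound a set of exceptional qubits by an entropy inequality, cancel off-diagonal terms in Pauli moment tensors, control perturbations of the contracted tensors, and analyze two acceptance tests. We know of no other proof. It is natural to ask:
\begin{quote}
\centering\emph{Can the hidden basis be read directly from single-qubit states?}
\end{quote}

\subsection{Results}

It can, after postselection on a few qubits. Throughout, \emph{learning} $\rho$ means returning, with probability at least $1-\delta$, a product basis and an operator $\widehat\rho$ that is $s$-sparse in it and satisfies $\norm{\widehat\rho-\rho}_1\le\eps$. Here $0<\eps,\delta<1$. Each copy of $\rho$ is measured in a product basis that may depend only on outcomes from earlier copies. The task and the model are those of~\cite{LJS}.

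\begin{theorem}[Algorithm 1; see Theorem~\ref{thm:main}]\label{thm:intro}
A state that is $s$-sparse in an arbitrary unknown product basis can be learned with $(ns/\eps)^{O(\log^2s)}\polylog(1/\delta)$ copies and classical time.
\end{theorem}

Since $\log^2s=O(s)$, this contains the bound $2^{O(s\log^2s)}(n/\eps)^{O(s)}\polylog(1/\delta)$ of \cite[Theorems 1.2 and 5.1]{LJS} for every $s$. For $s,1/\eps\le\poly(n)$ it gives quasipolynomial time. That was previously known for an unknown basis only when the local bases come from a known finite set.

The second algorithm of~\cite{LJS} uses polynomially many copies for all $s$. We keep that algorithm and give it a shorter analysis, which recovers \cite[Theorems 1.3, 6.1 and 6.2]{LJS}.

\begin{theorem}[Algorithm 2; see Theorem~\ref{thm:tree}]
For constant $\delta$, an $s$-sparse state can be learned from $\poly(n,s,1/\eps)$ copies in time $(ns/\eps)^{O(n)}$. If its local bases lie in a fixed known finite set, time $n^{O(\log s)}\eps^{-4}$ suffices.
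\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Copies & Classical time & Compared with~\cite{LJS}\\
\midrule
Known basis & $O(s^4\eps^{-2}\log s)$ & $O(ns^4\eps^{-2}\log s)$ & same\\
Algorithm 1, any basis & $(ns/\eps)^{O(\log^2s)}$ & $(ns/\eps)^{O(\log^2s)}$ & improved\\
Algorithm 2, any basis & $O(n^6s^{12}\eps^{-4}\log^2(ns))$ & $(ns/\eps)^{O(n)}$ & same\\
Algorithm 2, finite set & $O(n^6s^{12}\eps^{-4}\log^2(ns))$ & $n^{O(\log s)}\eps^{-4}$ & same\\
\bottomrule
\end{tabular}
\caption{The bounds proved here, for constant failure probability.}
\end{table}

\subsection{Discussion}

Algorithm 1 follows the outer plan of~\cite{LJS}: guess the basis on a few qubits, complete it from data, and try each candidate. The completion step is new, and one comparison of norms replaces the two acceptance tests. The entry estimator, the known-basis learner, Algorithm 2 and its error recurrence are due to~\cite{LJS}. We include short proofs of each.

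Our combinatorial lemma is a weighted form of a standard halving argument: among any $s$ bitstrings, one is identified by at most $\log_2s$ coordinates. See the work on witness sets~\cite{KLRS} and on partial identification~\cite{WY}. Chen and Moitra~\cite{CM} condition on coordinates to reduce the number of components of a classical mixture. Brand\~ao and Harrow~\cite{BH} measure a few qubits to weaken the correlations among the rest.

Postselection here is only a way of interpreting certain matrix entries, and needs no mid-circuit measurement or feed-forward. The postselected events can be rare, however, and we do not recover the tolerance of the sparsity tester that \cite[Section 7]{LJS} derives from its moment method. We also leave open whether polynomially many copies and quasipolynomial time can be achieved together for arbitrary bases.

Section~\ref{sec:overview} outlines the ideas, and Sections~\ref{sec:prelim} and~\ref{sec:entry} supply the tools. Section~\ref{sec:main} proves Theorem~\ref{thm:intro}. Section~\ref{sec:tree}, which that proof does not use, treats Algorithm 2.

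\section{Technical overview}\label{sec:overview}

\subsection{Algorithm 1: postselection}

A qubit basis is determined by either of its vectors. It therefore suffices to find a single vector of the hidden product basis. For the GHZ state above, projecting one qubit onto $\ket0$ puts all the others in $\ket0$, where they can be examined one at a time.

In general, measuring in the hidden basis produces one of at most $s$ strings. If some bit is noticeably uncertain, fix it to the value that fewer of the strings have. After at most $\log_2s$ such steps, every remaining bit is almost certain. A qubit with an almost certain outcome is close to the corresponding basis vector, so off-diagonal entries need no separate treatment. The algorithm tries all such postselections. It truncates $\rho$ to $s$ entries in each resulting basis and keeps the truncation of largest Frobenius norm.

\subsection{Algorithm 2: tree-structured merging}

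If each of two blocks of qubits is supported on $s$ known basis vectors, their union is supported on $s^2$. The algorithm of~\cite{LJS} estimates this small matrix, searches for a basis that brings the support back to $s$, and repeats up a binary tree. We measure the discarded part of the state by a norm, so that the triangle inequality controls each merge. For a finite set of local bases, one trace inequality confines the search to bases that change $O(\log s)$ qubits.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean or operator norm, $\rho_Q$ for the marginal on $Q\subseteq[n]$, and $[\rho]_C$ for the matrix of $\rho$ in a basis $C$. Bases are identified up to the order and phases of their vectors. Time counts arithmetic operations. The proofs allow $s=1$, but asymptotic bounds should then be read with $s=2$.

Fix a product basis $B$ in which $\rho$ is $s$-sparse, and write $B_i=\{\phi^{(i)}_0,\phi^{(i)}_1\}$. The outcome distribution $p(y)=[\rho]_B(y,y)$ is supported on at most $s$ strings. An $s$-sparse operator has rank at most $s$. Hence every $s$-sparse $\widehat\rho$, whatever its basis, satisfies
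\begin{equation}\label{eq:rank}
\norm{\widehat\rho-\rho}_1\le\sqrt{2s}\,\norm{\widehat\rho-\rho}_F .
\end{equation}

For $a=(u,v)\in\mathbb C^2$ put $a^\perp=(-\bar v,\bar u)$. Unit vectors $a_1,\dots,a_n$ \emph{generate} the product basis with factors $\{a_i,a_i^\perp\}$. Let $\mathcal N(\beta)$ be a set of $O(\beta^{-3})$ unit vectors that comes within distance $\beta$ of every unit vector of $\mathbb C^2$. A grid in three angles gives such a set.

\begin{lemma}[Nearby bases]\label{lem:near}
Suppose $a_1,\dots,a_n$ generate $C$, and each $a_i$ is within distance $\alpha$ of a vector of $B_i$, up to phase. Then $C=UB$ for a product unitary $U$ with $\norm{U-I}\le n\alpha$. In particular, $U\rho U^\dagger$ is $s$-sparse in $C$ and $\norm{U\rho U^\dagger-\rho}_F\le2n\alpha$.
\end{lemma}

\begin{proof}
Write $B_i=\{b_i,b_i^\perp\}$, where $d_i=a_i-b_i$ has length at most $\alpha$. Let $U_i$ send $b_i,b_i^\perp$ to $a_i,a_i^\perp$. Then $U_i-I$ sends them to the orthogonal vectors $d_i,d_i^\perp$, so $\norm{U_i-I}\le\alpha$. Take $U=\bigotimes_iU_i$ and change one factor at a time. Finally, $U\rho U^\dagger-\rho=(U-I)\rho U^\dagger+\rho(U^\dagger-I)$ and $\norm\rho_F\le1$.
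\end{proof}

\section{Selected-entry tomography}\label{sec:entry}

\subsection{Estimating entries in a given basis}

Part (a) below is the estimator of~\cite{LJS}, a form of random Pauli sampling as in~\cite{FL}. Neither part assumes sparsity.

\begin{lemma}[Entry estimation]\label{lem:entry}
Let $0<\gamma<1$. Each of the following can be done with failure probability at most $\delta$, using single-qubit measurements and $O(n)$ time per copy.
\begin{enumerate}
\item[(a)] Estimate a given entry of $\rho_Q$, in a given product basis, to within $\gamma$. This uses $O(\gamma^{-2}\log(2/\delta))$ copies and measures only $Q$.
\item[(b)] Given a product basis $C$, list the nonzero entries of a matrix $E_C$ that is entrywise within $\gamma$ of $[\rho]_C$. This uses $\poly(1/\gamma,\log(1/\delta))$ copies.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the given basis, entry $(x,y)$ is the expectation of $\bigotimes_{j\in Q}\ket{y_j}\bra{x_j}$. Each factor is $\frac12(I\pm Z)$ or $\frac12(X\pm iY)$. Choose one of the two terms uniformly and independently in each factor, obtaining a Pauli string times a phase. Measure the string qubit by qubit and multiply the outcome by the phase. The result has modulus one, and its mean is the entry. Apply Hoeffding's inequality to its real and imaginary parts.

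(b) At most $t=\gamma^{-2}$ strings have probability at least $\gamma^2$ when $\rho$ is measured in $C$. With probability at least $1-\delta/2$, all of them occur in the set $S$ of outcomes of $\lceil\gamma^{-2}\ln(2t/\delta)\rceil$ measurements. Estimate each entry in $S\times S$ by (a), with failure probability $\delta/(2|S|^2)$, and set the others to zero. The omitted entries have modulus at most $\gamma$, because positivity gives $|[\rho]_C(x,y)|^2\le[\rho]_C(x,x)\,[\rho]_C(y,y)$.
\end{proof}

If $B$ is known, run (b) with $C=B$ and $\gamma=\eps/(2s)$. One may then take $t=s$, and $|S|\le s$, so $O(s^4\eps^{-2}\log(s/\delta))$ copies suffice. Delete the estimates of modulus at most $\gamma$. What remains is supported on the nonzero positions of $[\rho]_B$, and has trace-norm error at most $s\cdot2\gamma=\eps$. This gives the first row of Table~1.

\subsection{Choosing a basis from a list}

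As in sparse Fourier approximation~\cite{KM}, the truncation that keeps the most weight has the least error.

\begin{lemma}[Selection]\label{lem:select}
Let $0<\eta\le1$. For each $C$ in a list $\mathcal L$ of product bases, let $E_C$ be entrywise within $\eta/\sqrt s$ of $[\rho]_C$. Truncate each $E_C$ to its $s$ entries of largest modulus, and let $\widehat\rho$ be the operator given by the truncation of largest Frobenius norm. If $\rho'$ is $s$-sparse in a basis of $\mathcal L$, then
\[
\norm{\widehat\rho-\rho}_F\le\norm{\rho'-\rho}_F+3\sqrt\eta .
\]
\end{lemma}

\begin{proof}
A \emph{pattern} $\pi$ is a basis $C\in\mathcal L$ together with at most $s$ matrix positions. Let $\rho_\pi$ and $E_\pi$ be the operators obtained by keeping these positions of $[\rho]_C$ and $E_C$. Then
\[
\norm{E_\pi-\rho_\pi}_F\le\eta,
\qquad
\norm{\rho-\rho_\pi}_F^2=\norm\rho_F^2-\norm{\rho_\pi}_F^2 .
\]
We have $\widehat\rho=E_\pi$ for a pattern $\pi$ that maximizes $\norm{E_\pi}_F$. So the pattern $\pi'$ of $\rho'$ satisfies $\norm{\rho_{\pi'}}_F\le\norm{\rho_\pi}_F+2\eta$. Both norms are at most one, whence
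\[
\norm{\rho-\rho_\pi}_F^2\le\norm{\rho-\rho_{\pi'}}_F^2+4\eta\le\norm{\rho-\rho'}_F^2+4\eta .
\]
Take square roots and add $\norm{E_\pi-\rho_\pi}_F\le\sqrt\eta$.
\end{proof}

\section{Learning with postselection}\label{sec:main}

\subsection{Explicit algorithm and result}

Algorithm 1 uses the parameters
\[
k=\lfloor\log_2s\rfloor,\qquad
\eta=\frac{\eps^2}{162\,n^2s},\qquad
\beta=\frac{\eta^{k+1}}{2k+2}.
\]
A \emph{guess} is a set $J\subseteq[n]$ with $|J|\le k$, together with a vector $a_j\in\mathcal N(\beta)$ for each $j\in J$. Write $a_J=\bigotimes_{j\in J}a_j$.

\begin{itemize}
\item \textbf{Step 1: Complete each guess.} For each guess and each $i\notin J$, consider the $2\times2$ matrix
\[
M_i=\bra{a_J}\rho_{J\cup\{i\}}\ket{a_J}.
\]
Its entries are entries of $\rho_{J\cup\{i\}}$ in a known product basis. Estimate them to within $\beta$ by Lemma~\ref{lem:entry}(a), and call the Hermitian part of the estimate $\widehat M_i$. Let $a_i$ be a unit eigenvector for the largest eigenvalue of $\widehat M_i$. Add the basis generated by $a_1,\dots,a_n$ to a list $\mathcal L$.

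\item \textbf{Step 2: Keep the largest truncation.} For each $C\in\mathcal L$, estimate $[\rho]_C$ entrywise to within $\eta/\sqrt s$ by Lemma~\ref{lem:entry}(b), and keep the $s$ entries of largest modulus. Return the truncation of largest Frobenius norm, together with its basis.
\end{itemize}

\begin{theorem}[Algorithm 1]\label{thm:main}
If $\rho$ is $s$-sparse in some product basis, then with probability at least $1-\delta$ Algorithm 1 returns an $s$-sparse $\widehat\rho$ with $\norm{\widehat\rho-\rho}_1\le\eps$. Its number of copies and its classical time are
\[
(ns/\eps)^{O(\log^2s)}\polylog(1/\delta).
\]
\end{theorem}

\subsection{Isolating a bitstring}

\begin{lemma}[Isolation]\label{lem:isolate}
Let $y$ be drawn from a distribution supported on at most $s$ strings of $\{0,1\}^n$. There are a set $J$ with $|J|\le k$ and a string $x$ such that
\[
\Pr[y_J=x_J]\ge\eta^k,
\qquad
\Pr[y_i=x_i\mid y_J=x_J]\ge1-\eta\quad\text{for all }i\notin J .
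\]
\end{lemma}

\begin{proof}
Start with $J=\varnothing$. Suppose that, given $y_J=x_J$, some bit $y_i$ takes each value with probability greater than $\eta$. Add $i$ to $J$, and let $x_i$ be a value held by at most half of the support strings still consistent with the conditioning. This retains at least an $\eta$ fraction of the probability. The number of consistent strings is at least halved and stays positive, so the step can be repeated at most $k$ times. When no such bit remains, set each other $x_i$ to its more likely conditional value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume first that all estimates have their stated accuracy. Apply Lemma~\ref{lem:isolate} to $p$, and put $b_i=\phi^{(i)}_{x_i}$ and $w=\Pr[y_J=x_J]\ge\eta^k$. Postselecting $J$ on $b_J=\bigotimes_{j\in J}b_j$ leaves qubit $i\notin J$ in the state
\[
\tau_i=\frac1w\bra{b_J}\rho_{J\cup\{i\}}\ket{b_J},
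\qquad\text{with}\qquad
\bra{b_i}\tau_i\ket{b_i}=\Pr[y_i=x_i\mid y_J=x_J]\ge1-\eta .
\]

Some guess uses this $J$ and has $\norm{a_j-b_j}\le\beta$ for all $j\in J$. For that guess $\norm{a_J-b_J}\le k\beta$, so
\[
\norm{\widehat M_i-w\tau_i}
\le\norm{\widehat M_i-M_i}+\norm{M_i-w\tau_i}
\le2\beta+2k\beta\le\eta w .
\]
Since $a_i$ maximizes the quadratic form of $\widehat M_i$, we get $\bra{a_i}\tau_i\ket{a_i}\ge\bra{b_i}\tau_i\ket{b_i}-2\eta\ge1-3\eta$. Adding the bounds for $a_i$ and $b_i$ gives
\[
2-4\eta
\le\Tr\bigl[\tau_i\bigl(\ket{a_i}\bra{a_i}+\ket{b_i}\bra{b_i}\bigr)\bigr]
\le\bigl\lVert\,\ket{a_i}\bra{a_i}+\ket{b_i}\bra{b_i}\,\bigr\rVert
=1+|\langle a_i|b_i\rangle| .
\]
Up to phase, therefore, $\norm{a_i-b_i}=\sqrt{2-2|\langle a_i|b_i\rangle|}\le3\sqrt\eta$. The same bound holds on $J$, because $\beta\le\eta$.

By Lemma~\ref{lem:near}, some $\rho'$ is $s$-sparse in a basis of $\mathcal L$ and has $\norm{\rho'-\rho}_F\le6n\sqrt\eta$. Lemma~\ref{lem:select} and Eq.~\eqref{eq:rank} now yield
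\[
\norm{\widehat\rho-\rho}_1\le\sqrt{2s}\,(6n+3)\sqrt\eta\le\eps .
\]

It remains to count resources. We have $1/\beta=(ns/\eps)^{O(\log s)}$, so the number of guesses is
\[
G\le\bigl(1+n|\mathcal N(\beta)|\bigr)^k=(ns/\eps)^{O(\log^2s)} .
\]
Lemma~\ref{lem:entry} is invoked at most $5nG$ times. Run each call on fresh copies with failure probability $\delta/(5nG)$, so that all succeed with probability at least $1-\delta$. Each guess then costs $\poly(n,s,1/\beta,\log(G/\delta))$ copies and time. \qed

\section{Learning with tree-structured merging}\label{sec:tree}

\subsection{Explicit algorithm and result}

Algorithm 2 is the merging algorithm of~\cite{LJS}, started from single qubits. An \emph{$s$-projector} in a product basis is the orthogonal projector onto the span of at most $s$ of its vectors. Put
\[
r=2s^2,\qquad \xi=\frac{\eps}{40\sqrt{sn^3}} .
\]
Arrange the qubits as the leaves of a binary tree of height $\lceil\log_2n\rceil$, and identify each node with its set $Q$ of leaves. Process the nodes in order of height.

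\begin{itemize}
\item \textbf{Step 1: Merge and estimate.} At a leaf, let $A=I$ and let $C^0$ be any basis. At a node with children $L,R$, let $A=P_L\otimes P_R$ and let $C^0$ join their bases. Then $A$ projects onto at most $r$ vectors of $C^0$. Estimate the corresponding entries of $\sigma=A\rho_QA$ to within $\xi^2/r^{3/2}$. The Hermitian part $\widehat\sigma$ of the estimate satisfies $\norm{\widehat\sigma-\sigma}_1\le\sqrt r\,\norm{\widehat\sigma-\sigma}_F\le\xi^2$.

\item \textbf{Step 2: Compress.} Below the root, choose a basis from a list $\mathcal L_Q$, and an $s$-projector $P_Q$ in it, to maximize $\Tr(P_Q\widehat\sigma)$.

\item \textbf{Step 3: Output.} At the root, return the operator nearest to $\widehat\sigma$ in Frobenius norm among those that are $s$-sparse in a basis of $\mathcal L_Q$.
\end{itemize}

For arbitrary bases, $\mathcal L_Q$ consists of the bases on $Q$ generated by vectors of $\mathcal N(\xi/n)$.

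In the finite case, every $B_i$ lies in a known set $\mathcal A$ of at least two bases. Let $e^{-\kappa}<1$ be the largest modulus of an inner product between vectors from different members of $\mathcal A$. The leaves use bases from $\mathcal A$, and $\mathcal L_Q$ consists of the bases in $\mathcal A^Q$ that differ from $C^0$ on at most $H=\lfloor\ln(2rs)/(2\kappa)\rfloor$ qubits.

\begin{theorem}[Algorithm 2; {\cite[Theorems 6.1 and 6.2]{LJS}}]\label{thm:tree}
Algorithm 2 learns an $s$-sparse state from $O(n^6s^{12}\eps^{-4}\log^2(ns/\delta))$ copies. For arbitrary bases its time is $(ns/\eps)^{O(n)}\polylog(1/\delta)$. In the finite case its output basis lies in $\mathcal A^n$, and its time is $(n|\mathcal A|)^{O(\log(s)/\kappa)}\eps^{-4}\polylog(1/\delta)$.
\end{theorem}

\subsection{Leakage through one merge}

Assume that all estimates have their stated accuracy. Define the \emph{leakage} of a projector $P$ on $Q$ by
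\[
\ell(P)=\norm{(I-P)\sqrt{\rho_Q}}_F=\sqrt{\Tr[(I-P)\rho_Q]} .
\]
Let $B_Q$ be the restriction of $B$ to $Q$. The marginal of $p$ on $Q$ is supported on at most $s$ strings. So some $s$-projector $P_\star$ in $B_Q$ has $\ell(P_\star)=0$, and hence $\rho_Q\preceq P_\star$.

\begin{lemma}[One merge]\label{lem:merge}
Suppose $\ell(A)^2\le1/2$ at $Q$. Then $\mathcal L_Q$ contains $UB_Q$ for a product unitary $U$ with $\norm{U-I}\le\xi$. If $Q$ is not the root, then also $\ell(P_Q)\le2\ell(A)+2\xi$.
\end{lemma}

\begin{proof}
For arbitrary bases, the first claim is Lemma~\ref{lem:near} applied to $Q$. In the finite case, suppose $C^0$ and $B_Q$ differ on $h$ qubits. Expanding both projectors in basis vectors gives
\begin{equation}\label{eq:overlap}
\tfrac12\le\Tr(A\rho_Q)\le\Tr(AP_\star)\le rs\,e^{-2\kappa h}.
\end{equation}
Thus $h\le H$, and $U=I$ works.

Step 2 may therefore choose $\overline P=UP_\star U^\dagger$, for which
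\[
\ell(\overline P)=\norm{(I-P_\star)(U^\dagger-I)\sqrt{\rho_Q}}_F\le\xi .
\]
Put $\ell'(P)=\norm{(I-P)A\sqrt{\rho_Q}}_F$. The triangle inequality gives $|\ell'(P)-\ell(P)|\le\ell(A)$ for every $P$. By the choice of $P_Q$, and since $\norm{\overline P-P_Q}\le1$,
\[
\ell'(P_Q)^2-\ell'(\overline P)^2
=\Tr[(\overline P-P_Q)\sigma]
\le\Tr[(\overline P-P_Q)(\sigma-\widehat\sigma)]\le\xi^2 .
\]
Hence $\ell(P_Q)\le\ell'(\overline P)+\xi+\ell(A)\le2\ell(A)+2\xi$.
\end{proof}

Equation~\eqref{eq:overlap} is the overlap count behind the uncertainty principles of~\cite{DS,EB}. It replaces the approximate matrix version used in~\cite{LJS}.

\subsection{Proof of Theorem~\ref{thm:tree}}

We claim that at a node of height $d$,
\[
\ell(A)\le2\xi\,(8^{d/2}-1).
\]
Since $2^d<2n$, this bound is at most $6\xi n^{3/2}<1/2$, so Lemma~\ref{lem:merge} applies wherever it holds. It holds at the leaves, where $A=I$. At any other node, $I-P_L\otimes P_R\preceq(I-P_L)\otimes I+I\otimes(I-P_R)$. Induction and Lemma~\ref{lem:merge} then give
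\[
\ell(A)\le\sqrt{\ell(P_L)^2+\ell(P_R)^2}
\le\sqrt8\,\bigl(2\xi(8^{(d-1)/2}-1)+\xi\bigr)
\le2\xi\,(8^{d/2}-1).
\]

At the root, $\rho-\sigma=(I-A)\rho+A\rho(I-A)$, so $\norm{\widehat\sigma-\rho}_F\le\xi^2+2\ell(A)$. With $U$ from Lemma~\ref{lem:merge}, the state $U\rho U^\dagger$ is a competitor in Step 3. Therefore
\[
\norm{\widehat\rho-\rho}_F
\le\norm{U\rho U^\dagger-\rho}_F+2\norm{\widehat\sigma-\rho}_F
\le2\xi+2\xi^2+4\ell(A)\le28\,\xi n^{3/2}.
\]
By Eq.~\eqref{eq:rank}, $\norm{\widehat\rho-\rho}_1\le\eps$.

At most $2nr^2$ entries are estimated. Give each failure probability $\delta/(2nr^2)$ and take a union bound. Each height uses fresh copies, which its nodes can share because they are disjoint. By Lemma~\ref{lem:entry}(a), each of the $1+\lceil\log_2n\rceil$ heights needs
\[
O\bigl(r^2\cdot r^3\xi^{-4}\log(ns/\delta)\bigr)=O\bigl(n^6s^{12}\eps^{-4}\log(ns/\delta)\bigr)
\]
copies, with $O(n)$ time per copy.

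In a fixed basis, Step 2 keeps up to $s$ largest positive diagonal entries of $\widehat\sigma$, and Step 3 keeps its $s$ entries of largest modulus. If the basis differs from $C^0$ on $h$ qubits, rewriting $\widehat\sigma$ and making this choice takes time $4^h\poly(n,s)$. For arbitrary bases, $h\le n$ and $|\mathcal L_Q|=(ns/\eps)^{O(n)}$. In the finite case, $h\le H=O(\log(s)/\kappa)$ and $|\mathcal L_Q|\le(n|\mathcal A|)^H$. Any two qubit bases have an overlap of at least $1/\sqrt2$, so $\kappa<1$, and the stated time bound absorbs all factors $\poly(n,s)$. \qed

\begin{thebibliography}{99}

\bibitem{Haah}
J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu.
Sample-optimal tomography of quantum states.
\emph{IEEE Trans. Inf. Theory} 63 (2017), 5628--5641.

\bibitem{Huang}
H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean.
Learning shallow quantum circuits.
\emph{STOC} 2024.

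\bibitem{Cramer}
M. Cramer et al.
Efficient quantum state tomography.
\emph{Nat. Commun.} 1 (2010), 149.

\bibitem{Sen}
A. Sen.
Learning sparse quantum states.
arXiv:2609.12219 (2026).

\bibitem{LJS}
S. Lee, L. Jiang and K. Sharma.
Learning sparse quantum states from single-qubit measurements.
arXiv:2609.35648 (2026).

\bibitem{KLRS}
E. Kushilevitz, N. Linial, Y. Rabinovich and M. Saks.
Witness sets for families of binary vectors.
\emph{J. Combin. Theory Ser. A} 73 (1996), 376--380.

\bibitem{WY}
A. Wigderson and A. Yehudayoff.
Population recovery and partial identification.
\emph{Mach. Learn.} 102 (2016), 29--56.

\bibitem{CM}
S. Chen and A. Moitra.
Beyond the low-degree algorithm: mixtures of subcubes and their applications.
\emph{STOC} 2019. arXiv:1803.06521.

\bibitem{BH}
F. G. S. L. Brand\~ao and A. W. Harrow.
Product-state approximations to quantum ground states.
\emph{STOC} 2013. arXiv:1310.0017.

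\bibitem{FL}
S. T. Flammia and Y.-K. Liu.
Direct fidelity estimation from few Pauli measurements.
\emph{Phys. Rev. Lett.} 106 (2011), 230501.

\bibitem{KM}
E. Kushilevitz and Y. Mansour.
Learning decision trees using the Fourier spectrum.
\emph{SIAM J. Comput.} 22 (1993), 1331--1348.

\bibitem{DS}
D. L. Donoho and P. B. Stark.
Uncertainty principles and signal recovery.
\emph{SIAM J. Appl. Math.} 49 (1989), 906--931.

\bibitem{EB}
M. Elad and A. M. Bruckstein.
A generalized uncertainty principle and sparse representation in pairs of bases.
\emph{IEEE Trans. Inf. Theory} 48 (2002), 2558--2567.

\end{thebibliography}
\end{document}
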